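# An elementary proof of the Besov regularity of Poisson wavelet expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic random functions built from wavelet components whose positions and scales form a Poisson process. The coefficients are centred normal variables, and their variance and the intensity of the process are powers of the scale. Abramovich, Sapatinas & Silverman (2000) gave a criterion for such a function to lie in $B^s_{p,q}$. We give a short proof by finite differences, valid for $0<s<r$, $1\le p,q\le\infty$ and any nonzero compactly supported generator with $r$ continuous derivatives. Sufficiency follows by adding the absolute coefficients within cells, and necessity by changing one sign and counting isolated components. The published criterion needs a correction in one boundary case with $q=\infty$, and we prove it in the corrected form.

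*Mathematics Subject Classification:* 60G55, 60G17, 62G07

*Key words and phrases:* Besov spaces – Finite differences – Poisson processes – Symmetrization – Wavelet dictionaries

## 1. Introduction

### 1.1. Background

Random wavelet series are widely used as priors in curve estimation, and the smoothness of their realizations shows what such a prior assumes about the unknown curve. For orthonormal bases with sparse normal coefficients, Besov regularity was determined by Abramovich, Sapatinas & Silverman (1998). For other coefficient distributions see, for example, Bochkina (2013) and Horst, Jahn & Voigtlaender (2024).

Abramovich, Sapatinas & Silverman (2000) replaced the dyadic grid by a Poisson process of positions and scales, and their Theorem 1 is the subject of this paper. Bochkina (2013) extended it to more general models by modifying their proof. Related priors were developed by Chu, Clyde & Liang (2009) and Wolpert, Clyde & Tu (2011).

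### 1.2. Dispensing with the orthonormal basis

The original proof expands the random function again in an orthonormal wavelet basis. Each new coefficient receives contributions from all scales, and the coefficients are dependent. Sufficiency then calls for decay estimates on a reproducing kernel, asymptotics for the moments of Poisson sums, and a separate exponential bound when $p=\infty$. Necessity is referred to the 1998 theorem.

We avoid these steps by applying the definition of a Besov space directly to the series. Within one octave of scales, only components in the same or adjacent cells can overlap, and this gives the upper bound. For the lower bound, symmetry lets us discard every other octave. A suitable finite difference then reproduces each isolated component exactly. Beyond basic facts about moments and Poisson processes, we use only Kolmogorov's zero–one law and the Paley–Zygmund inequality.

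The individual devices have precedents. The summation over octaves is the usual one for atomic and spline decompositions (Frazier & Jawerth, 1985; DeVore & Popov, 1988). The change of sign is the reflection behind Lévy's inequalities (see, for example, Kahane, 1985, Chapter 2). Wolpert, Clyde & Tu (2011, Theorem 3) also work with finite differences, and obtain sufficient conditions by adding the Besov norms of single components. Saës & Seuret (2023) use isolated pulses to study the pointwise irregularity of a related series with positive coefficients. Their pulses are isolated over a range of octaves, whereas one octave suffices here.

### 1.3. The model

Functions have period one and are regarded as functions on the circle $[0,1)$. Let $r\ge1$ be an integer, and let $\psi\not\equiv0$ be a real $C^r$ function on the line with compact support. Fix a positive integer $j_0$ such that $a_0=2^{j_0}$ is at least twice the diameter of the support. For $\lambda=(a,b)$, let $\psi_\lambda$ be the periodization of $a^{1/2}\psi(a(t-b))$.

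Let $S$ be a Poisson process on $[a_0,\infty)\times[0,1)$ with intensity $\kappa a^{-\zeta}$. Given $S$, let $\xi_\lambda$, $\lambda\in S$, be independent copies of a standard normal variable $\xi$, and put $\omega_\lambda=\sigma a^{-\delta/2}\xi_\lambda$. Here $\kappa,\sigma>0$ and

$$
\delta\ge0,\qquad 0\le\zeta\le1,\qquad \delta+\zeta>0. \tag{1}
$$

Write $S_j$ for the almost surely finite set of points of $S$ with $2^j\le a<2^{j+1}$. The random function is

$$
f=\sum_{j\ge j_0}f_j,\qquad f_j=\sum_{\lambda\in S_j}\omega_\lambda\psi_\lambda. \tag{2}
$$

The $f_j$ are independent $C^r$ functions, and $-f_j$ has the same law as $f_j$. We check in the Appendix that (2) converges almost surely as a periodic distribution, so $f$ is defined even when it is too rough to be a function.

## 2. Besov regularity of the expansion

We use the definition of Besov spaces by differences (see, for example, DeVore & Lorentz, 1993, Chapter 2). Fix $0<s<r$ and $1\le p,q\le\infty$, with $1/\infty=0$. Choose $L>0$ so that the support of $\psi$ lies in $(-L/2,L/2)$, and put $h_j=L2^{-j}$. For $g\in L^p$ define

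$$
\Delta_h^rg(t)=\sum_{i=0}^r(-1)^{r-i}\binom ri g(t+ih),\qquad
D_j(g)=2^{js}\sup_{0<h\le h_j}\|\Delta_h^rg\|_p,
$$

and set $D_j(g)=\infty$ for any other distribution $g$. Then

$$
g\in B^s_{p,q}\quad\text{if and only if}\quad (D_j(g))_{j\ge j_0}\in\ell^q.
$$

The values of $L$ and $j_0$ do not affect this condition.

Below, $C$ denotes a constant that may depend on the fixed parameters and may change between occurrences. Each $D_n$ is a continuous seminorm on $L^p$. The inequalities $\|\Delta_h^rg\|_p\le2^r\|g\|_p$ and $\|\Delta_h^rg\|_p\le h^r\|g^{(r)}\|_p$ give

$$
D_n(g)\le C2^{ns}\min\{\|g\|_p,\ 2^{-nr}\|g^{(r)}\|_p\},\qquad g\in C^r. \tag{3}
$$

In particular, if $g\in C^r$, then $D_n(g)\to0$ geometrically and $g\in B^s_{p,q}$.

**Theorem 1.** *Let $\psi$ be a nonzero compactly supported $C^r$ function, and let $f$ be given by (2), with parameters satisfying (1). For $0<s<r$ and $1\le p,q\le\infty$, put*

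$$
\gamma=\zeta/p+\delta/2-s-1/2.
$$

*Then $f\in B^s_{p,q}$ almost surely if either*

*(i) $\gamma>0$, or*

*(ii) $\gamma=0$, $q=\infty$, $p<\infty$ and $\zeta<1$.*

*In all other cases, $f\notin B^s_{p,q}$ almost surely.*

Every wavelet admitted by Abramovich, Sapatinas & Silverman (2000) satisfies our hypothesis. Their statement gives (i) alone as the necessary and sufficient condition, so it is incorrect in case (ii), and agrees with Theorem 1 in all other cases. The same exception is well known for orthonormal expansions (Abramovich, Sapatinas & Silverman, 1998; Bochkina, 2013, Section 3), and we claim no priority for it.

*Proof.* Put $\theta=(1-\zeta)/p$. Thus $\theta>0$ exactly when $p<\infty$ and $\zeta<1$, and

$$
1/2-\delta/2-1/p=-(s+\gamma+\theta). \tag{4}
$$

Fix a power of two $M\ge3(r+1)L$. By (3), removing finitely many $f_j$ does not affect membership of $B^s_{p,q}$, so we may assume that $2^{j_0}\ge M$.

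At level $j$, divide $[0,1)$ into $2^j/M$ consecutive *cells* $I_{jk}$ of length $M2^{-j}$. Let $S_{jk}$ be the set of points of $S_j$ with $b\in I_{jk}$. These sets, with their coefficients, are independent. The number $N_{jk}$ of points in $S_{jk}$ is Poisson with mean $\nu2^{-j\zeta}$, where $\nu=\kappa M\int_1^2x^{-\zeta}\,dx$. For $\lambda\in S_j$, the component $\psi_\lambda$ is supported in the arc $|t-b|<h_j/2$.

### 2.1. Sufficiency: Case (i)

Define

$$
X_{jk}=\sum_{\lambda\in S_{jk}}|\xi_\lambda|,\qquad A_j=2^{-j(\gamma+\theta)}\|X_j\|_p,
$$

where $\|X_j\|_p$ is the $\ell^p$ norm of the vector $(X_{jk})_k$. We first show that, for any value of $\gamma$,

$$
(A_j)\in\ell^q\quad\text{implies}\quad f\in B^s_{p,q}. \tag{5}
$$

A cell is reached only by its own components and those of its two neighbours. Hence, for $m=0$ or $r$, with $k$ read cyclically,

$$
|f_j^{(m)}(t)|\le C2^{j(m+1/2-\delta/2)}(X_{j,k-1}+X_{jk}+X_{j,k+1}),\qquad t\in I_{jk}.
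$$

Taking $L^p$ norms and using (4) gives $\|f_j^{(m)}\|_p\le C2^{j(m-s)}A_j$. If $(A_j)\in\ell^q$, the case $m=0$ shows that (2) converges in $L^p$. By (3),

$$
D_n(f)\le\sum_jD_n(f_j)\le C\sum_j2^{-\min(s,\,r-s)\,|n-j|}A_j.
$$

Convolution with a summable sequence preserves $\ell^q$, which proves (5).

Now let $1\le v<\infty$. For $n\ge1$ we have $P(N_{jk}=n)\le2^{-j\zeta}\nu^n/n!$. Conditioning on $N_{jk}$ and applying Minkowski's inequality, we obtain

$$
EX_{jk}^v\le2^{-j\zeta}\,E|\xi|^v\sum_{n\ge1}\frac{n^v\nu^n}{n!}=C_v2^{-j\zeta}. \tag{6}
$$

Suppose that $\gamma>0$. Choose a finite $v\in[1,p]$ with $(1-\zeta)/v<\gamma+\theta$: take $v=p$ if $p<\infty$, and any sufficiently large $v$ if $p=\infty$. Since $\|X_j\|_p\le\|X_j\|_v$, Jensen's inequality and (6) give

$$
EA_j\le2^{-j(\gamma+\theta)}\Big(\sum_kEX_{jk}^v\Big)^{1/v}\le C2^{-j\{\gamma+\theta-(1-\zeta)/v\}}.
$$

Thus $\sum_jA_j<\infty$ almost surely, and (5) applies for every $q$.

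### 2.2. Sufficiency: Case (ii)

Here $A_j^p=2^{-j(1-\zeta)}\sum_kX_{jk}^p$ is a sum of independent terms. Using (6) with $v=p$ and $v=2p$, we find

$$
EA_j^p\le C,\qquad \operatorname{Var}(A_j^p)\le C2^{-j(1-\zeta)}.
$$

Since $\zeta<1$, the sum $\sum_j(A_j^p-EA_j^p)^2$ has finite expectation. Hence $(A_j)$ is almost surely bounded, and (5) applies with $q=\infty$.

### 2.3. Necessity

Suppose that $P(f\in B^s_{p,q})>0$. We must show that (i) or (ii) holds.

By (3), the quantity $D^*=\limsup_jD_j(f)$ is unchanged when finitely many of the independent terms $f_j$ are removed. By Kolmogorov's zero–one law it is almost surely constant. Our supposition therefore gives

$$
D^*<\infty,\qquad\text{and}\qquad D^*=0\ \text{ if }q<\infty. \tag{7}
$$

In particular, $f\in L^p$ almost surely.

Changing the sign of $f_j$ shows that $f-2f_j$ has the same law as $f$. Also $2D_j(f_j)\le D_j(f)+D_j(f-2f_j)$. Consequently, for every $x>D^*$,

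$$
P\{D_j(f_j)>x\}\le2P\{D_j(f)>x\}\to0\qquad\text{as }j\to\infty. \tag{8}
$$

It remains to bound $D_j(f_j)$ from below. Fix $u>0$. Call $I_{jk}$ *good* if $S_{jk}$ consists of a single point $\lambda=(a,b)$, with $b$ in the middle third of the cell and $|\xi_\lambda|>u$. Let $G_j$ be the number of good cells at level $j$.

In a good cell, $b$ is at least $(r+1)h_j$ from both ends. If $|t-b|<h_j/2$, the points $t,t+h_j,\dots,t+rh_j$ therefore lie in the cell and are more than $h_j/2$ from its ends. No other component of $f_j$ reaches these points, and $\psi_\lambda$ vanishes at all but possibly the first. Thus

$$
\Delta^r_{h_j}f_j=(-1)^r\omega_\lambda\psi_\lambda\qquad\text{on the support of }\psi_\lambda.
$$

These supports are disjoint for different good cells, and $\|\psi_\lambda\|_p=a^{1/2-1/p}\|\psi\|_{L^p(\mathbb R)}$. By (4), there is a $c>0$, independent of $j$ and $u$, such that

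$$
D_j(f_j)\ge cu\,2^{-j(\gamma+\theta)}G_j^{1/p}\qquad\text{whenever }G_j\ge1. \tag{9}
$$

The cells are good independently, each with probability $\frac13\nu2^{-j\zeta}\exp(-\nu2^{-j\zeta})P(|\xi|>u)$. Hence $G_j$ is binomial, and

$$
EG_j\ge2\eta\,2^{j(1-\zeta)}\ge2\eta,\qquad EG_j^2\le EG_j+(EG_j)^2,
$$

where $\eta=\nu e^{-\nu}P(|\xi|>u)/(6M)>0$. The Paley–Zygmund inequality states that $P(G>\frac12EG)\ge(EG)^2/(4EG^2)$ when $G\ge0$ and $0<EG^2<\infty$. It gives

$$
P\{G_j>\eta2^{j(1-\zeta)}\}\ge\frac{\eta}{2+4\eta}\qquad\text{for all }j\ge j_0.
$$

On this event the integer $G_j$ is also at least one. So, by (9), with probability bounded away from zero as $j\to\infty$,

$$
D_j(f_j)\ge cu\,2^{-j\gamma}\max\{\eta^{1/p},2^{-j\theta}\}.
$$

Comparison with (8) shows that, for every $u>0$,

$$
D^*\ge cu\,\limsup_{j\to\infty}\,2^{-j\gamma}\max\{\eta^{1/p},2^{-j\theta}\}. \tag{10}
$$

Since $D^*$ is finite, (10) forces $\gamma\ge0$. If $\gamma>0$, we are in case (i). If $\gamma=0$, then (10) gives $D^*>0$, so $q=\infty$ by (7). In that case we must also have $\theta>0$, for otherwise (10) would give $D^*\ge cu$ for every $u$. This is case (ii), and the theorem is proved. ∎

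## 3. Concluding remarks

The proof uses no orthogonality or vanishing moments. It also does without the original assumption that $\psi^{(r)}$ has a Hölder exponent $\rho$ with $2(r+\rho)>1+\delta$, which served to control integrals of the reproducing kernel. Normality enters only through three properties of $\xi$: it is symmetric, it has all moments, and it is unbounded. Theorem 1 therefore holds for every distribution with these properties.

The original model includes a coarse-scale term, which is a finite combination of $C^r$ scaling functions. By (3), adding it changes none of the conclusions. Likewise, if $\zeta>1$, then $S$ is almost surely finite, and $f\in B^s_{p,q}$ for all $0<s<r$ and $1\le p,q\le\infty$.

The argument also explains the behaviour at $\gamma=0$. When $p<\infty$ and $\zeta<1$, the norm at each level averages over a geometrically growing number of components, and so stays bounded without tending to zero. When $p=\infty$ or $\zeta=1$, one large coefficient is enough to make the norm at its level large, and boundedness fails.

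## Appendix: Convergence of the expansion

Let $H^{-1}$ be the Hilbert space of periodic distributions with $\|g\|_{H^{-1}}^2=\sum_{n\in\mathbb Z}(1+n^2)^{-1}|\hat g(n)|^2<\infty$.

**Lemma 1.** *Under (1), the series (2) converges almost surely in $H^{-1}$.*

*Proof.* Fourier coefficients are bounded by the $L^1$ norm, so $\|\psi_\lambda\|_{H^{-1}}^2\le C\|\psi_\lambda\|_1^2\le Ca^{-1}$. Given $S$, the $\omega_\lambda$ are independent and centred. Hence

$$
E\|f_j\|_{H^{-1}}^2\le C\int_{2^j}^{2^{j+1}}a^{-1-\delta-\zeta}\,da\le C2^{-j(\delta+\zeta)}.
$$

As $\delta+\zeta>0$, we have $\sum_jE\|f_j\|_{H^{-1}}<\infty$, and the result follows. ∎

The series may therefore be paired term by term with any $C^1$ function. When $\psi$ is a mother wavelet, $f$ thus has the orthonormal wavelet coefficients used by Abramovich, Sapatinas & Silverman (2000).

The $D_j$ are Borel functions on $H^{-1}$, so the events in Section 2 are measurable. Indeed, $g\in L^p$ exactly when its Fejér means $F_Ng$ are Cauchy in $L^1$ and bounded in $L^p$, and then $D_j(g)=\sup_ND_j(F_Ng)$.
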